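# Optimal Cross-regularization: Gradient Complexity and the Value of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-regularization updates model parameters with training gradients and regularization parameters with validation gradients. We determine, up to universal constants, how many gradients of each kind are needed to reach its fixed point. Let $\kappa$ be the condition number of training and $R$ that of the validation dynamics. A randomized accelerated scheme uses $O(\sqrt\kappa R\log(1/\varepsilon))$ training gradients and $O(R\log(1/\varepsilon))$ validation gradients, and both counts are optimal. Deterministic methods need an additional factor $\Theta(\log R)$ in training gradients, even though all gradients are exact. With a small number $k$ of regularization parameters, their optimal cost is that of $\Theta(k\log R)$ training runs.

## 1 Introduction

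Tuning a regularizer during training is attractive if it costs little more than training once. Stein Brito [1] proposes to do so with the updates

$$
\theta_{t+1}=\theta_t-\eta_\theta\nabla_\theta\mathcal L_{\rm train}(\theta_t,\rho_t),\qquad
\rho_{t+1}=\rho_t-\eta_\rho\nabla_\rho\mathcal L_{\rm val}(\theta_{t+1},\rho_t).\tag{1}
$$

The Linear Convergence theorem of [1] concerns $\beta$-smooth losses that are $\mu$-strongly convex in $\theta\in\mathbb R^d$ and $\alpha$-strongly convex in $\rho\in\mathbb R^k$. Throughout, we write

$$\kappa=\beta/\mu,\qquad R=\beta^2/(\mu\alpha).$$

With the normalization $\mu=1$, that theorem asserts convergence in $O(\kappa R\log(1/\varepsilon))$ iterations. Its proof uses an unstated stability condition, without which (1) can diverge. Even with the condition, (1) can be slower than asserted.

We make the condition explicit and find the best possible rates under it. Each entry below multiplies $\log(1/\varepsilon)$ and is both an upper and a lower bound. Section 4 gives the parameter ranges.

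| Methods | Training gradients | Validation gradients |
|---|---|---|
| Randomized, arbitrary $k$ | $\Theta(\sqrt\kappa\,R)$ | $\Theta(R)$ |
| Deterministic, arbitrary $k$ | $\Theta(\sqrt\kappa\,R\log R)$ | $\Theta(R)$ |
| Deterministic, $k\le R^{1/3}$ | $\Theta(\sqrt\kappa\,k\log R)$ | $\Theta(k)$ |

For $\mu=\alpha=1$, the optimal coefficient is $\kappa^{5/2}$. In the same case [1] asserts $\kappa^3$, and we show that (1) can need $\kappa^5$.

## 2 Background and Related Work

### 2.1 Two-Time-Scale Iterations and Games

Our stability condition is the one-point strong monotonicity of the two-time-scale literature. Doan [2] assumes it with $\alpha\le\mu$ and obtains an $O(1/t)$ rate under noise, and Zeng and Doan [3] treat more time scales. These works optimize the dependence on the number of samples. We know of no matching bounds in the condition numbers for this class.

The fixed point of (1) is a Nash equilibrium. Fine-grained rates are known for convex–concave games [4, 5, 6] and weakly coupled monotone games [7]. Our class allows two unrelated losses whose joint gradient field is not monotone.

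### 2.2 Bilevel Optimization

Chen, Ji and Zhang [8] prove nearly tight bounds for bilevel problems with a quadratic lower level. Bilevel methods differentiate through the trained model, so their outer vector field is a gradient. Cross-regularization omits that derivative and its outer field can rotate. The target points and the complexities therefore differ.

### 2.3 Oracle Complexity

Our algorithms combine known tools: accelerated gradient descent [9], extragradient steps [10], and randomized telescoping [11]. Telescoping has been used to debias inner optimization in [12, 13]. Cutting planes have been combined with inner solvers in [14] and used under one-point monotonicity in [15]. The two deterministic upper bounds are fairly direct combinations of these tools. Our main contributions are the randomized bound without $\log R$ and the three lower bounds.

The lower bounds start from the resisting oracles and nested boxes of Nemirovski and Yudin [16], Nesterov's chain [17], and random-rotation arguments for matrix–vector queries [18, 19]. The main new ingredient is a training loss on which distant values of $\rho$ cannot share training work (Lemma A.1). Separations between randomized and deterministic methods are known for finite sums [20] and nonsmooth nonconvex objectives [21]. Ours involves just two Lipschitz gradient maps.

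## 3 Accelerated Cross-regularization

### 3.1 General Framework

Write $F=\nabla_\theta\mathcal L_{\rm train}$ and $V=\nabla_\rho\mathcal L_{\rm val}$. Let $\theta^*(\rho)$ minimize the training loss, and let $G(\rho)=V(\theta^*(\rho),\rho)$. We assume:

- **(A1)** $F$ and $V$ are $\beta$-Lipschitz in each argument.
- **(A2)** $\mathcal L_{\rm train}$ is $\mu$-strongly convex in $\theta$.
- **(A3)** There is a $\rho^*$ with $\langle G(\rho),\rho-\rho^*\rangle\ge\alpha\|\rho-\rho^*\|^2$ for all $\rho$.

Condition (A3) replaces convexity of the validation loss in $\rho$. It is implicit in [1]: inequality (2) in the proof of Linear Convergence, taken at $\theta_{t+1}=\theta^*(\rho_t)$ with $\eta_\rho\to0$, gives (A3) with constant $\alpha/2$.

The map $\theta^*(\cdot)$ is $\kappa$-Lipschitz, so $G$ is $2\beta\kappa$-Lipschitz. Continuity and (A3) give $G(\rho^*)=0$. With $\theta^*=\theta^*(\rho^*)$, the point $(\theta^*,\rho^*)$ is thus the unique fixed point of (1). We measure error by

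$$D(\theta,\rho)^2=\|\rho-\rho^*\|^2+\kappa^{-2}\|\theta-\theta^*\|^2 .$$

This is within a factor $\kappa$ of the Euclidean distance used in [1]. We take $R\ge2$, decreasing $\alpha$ if necessary, and $\varepsilon\le1/8$.

A *method* knows $\beta,\mu,\alpha$ and evaluates $F$ and $V$ at arbitrary, adaptively chosen points. It *reaches accuracy $\varepsilon$* with finite budgets $(N_{\rm tr},N_{\rm val})$ if, on every instance with $D(0,0)\le1$, it returns a point with $D\le\varepsilon$ within those numbers of calls. A randomized method must succeed with probability at least $2/3$. Budgets may not depend on $d$, and may depend on $k$ only where stated.

### 3.2 Debiased Validation Gradients

On a convex $\beta$-smooth function, $n$ accelerated gradient steps give suboptimality at most $2\beta r^2/(n+1)^2$, where $r$ is the initial distance to a minimizer [9, Theorem 4.4]. By (A2), $\lceil8\sqrt\kappa\rceil$ steps reduce the distance to $\theta^*(\rho)$ by a factor of four. Call these steps an *epoch*.

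Starting at $\theta$ with $\rho$ fixed, let $\theta^{(j)}$ be the result of $j$ epochs, and let $V_j=V(\theta^{(j)},\rho)$. We define $\mathrm{Estimate}(\theta,\rho)$ in two ways.

- **Deterministic.** Return $(\theta^{(n)},V_n)$ with $n=\lceil\log_{16}(32R)\rceil$.
- **Randomized.** Draw $K\ge1$ with $\Pr(K=j)=2^{-j}$, and return $\big(\theta^{(1)},\,V_1+2^K(V_{K+1}-V_K)\big)$.

The randomized version uses three epochs in expectation and at most three validation gradients.

### 3.3 Alternating Updates

**Algorithm 1.** With $\eta=1/(8\beta\kappa)$, repeat

$$
\begin{aligned}
(\theta',g)&=\mathrm{Estimate}(\theta_t,\rho_t),&\qquad \rho'&=\rho_t-\eta g,\\
(\theta_{t+1},g')&=\mathrm{Estimate}(\theta',\rho'),& \rho_{t+1}&=\rho_t-\eta g'.
\end{aligned}
$$

## 4 Theoretical Analysis

We give two upper bounds and then three lower bounds that match them. The proofs are in the appendix.

**Theorem 4.1 (Linear Convergence).** *Under (A1)–(A3), both versions of Algorithm 1 satisfy*

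$$\mathbb E\,D(\theta_t,\rho_t)^2\le8\Big(1-\frac1{11R}\Big)^tD(\theta_0,\rho_0)^2 .$$

*The randomized version reaches accuracy $\varepsilon$ with*

$$N_{\rm tr}=O(\sqrt\kappa R\log(1/\varepsilon)),\qquad N_{\rm val}=O(R\log(1/\varepsilon)).$$

*The deterministic version has an extra factor $\log R$ in $N_{\rm tr}$ only.*

Many applications in [1] have one regularization parameter per model or per layer. In that case the dependence on $R$ can be made logarithmic.

**Theorem 4.2 (Few Regularization Parameters).** *Under (A1)–(A3), for every $k$ and every $\varepsilon\le1/R$, a deterministic method reaches accuracy $\varepsilon$ with*

$$N_{\rm tr}=O(\sqrt\kappa\,k\log R\,\log(1/\varepsilon)),\qquad N_{\rm val}=O(k\log(1/\varepsilon)).$$

### 4.1 Optimality

In this subsection $\kappa\ge2$, $\alpha\le\beta$, and $R$ exceeds a universal constant. Each bound on one budget holds however large the other budget is. Every hard instance also has a validation loss that is $\alpha$-strongly convex in $\rho$.

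**Theorem 4.3 (Randomized Lower Bound).** *Every method that reaches accuracy $\varepsilon$ has*

$$N_{\rm tr}=\Omega(\sqrt\kappa R\log(1/\varepsilon)),\qquad N_{\rm val}=\Omega(R\log(1/\varepsilon)).$$

*This holds even when both losses are quadratic.*

**Theorem 4.4 (Cost of Determinism).** *If $\alpha\le\mu$, every deterministic method that reaches accuracy $\varepsilon$ has*

$$N_{\rm tr}=\Omega(\sqrt\kappa R\log R\,\log(1/\varepsilon)).$$

The gap arises because the part of $G$ that points toward the solution can be much smaller than $G$ itself. A slightly undertrained model can conceal that part, and an adversary knows where a deterministic method will stop training. Random stopping recovers it in expectation.

**Theorem 4.5 (Lower Bound for Few Parameters).** *Suppose $\alpha\le\mu$, $k\le R^{1/3}$ and $\exp(-R^{1/8})\le\varepsilon\le1/R$. Every deterministic method that reaches accuracy $\varepsilon$ with $k$ regularization parameters has*

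$$N_{\rm tr}=\Omega(\sqrt\kappa\,k\log R\,\log(1/\varepsilon)),\qquad N_{\rm val}=\Omega(k\log(1/\varepsilon)).$$

One accelerated training run costs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Even for a single regularization parameter, then, no deterministic method is within a constant factor of one run in the worst case.

## 5 Quadratic Examples

### 5.1 Failure without Stability

Take

$$\mathcal L_{\rm train}=\tfrac12(\theta-2\rho)^2+\tfrac12\rho^2,\qquad \mathcal L_{\rm val}=\tfrac12(\rho-2\theta)^2+\tfrac12\theta^2 .$$

Both losses are smooth, jointly strongly convex and minimized at the origin, which is the only fixed point of (1). The updates are $\theta\leftarrow(1-\eta_\theta)\theta+2\eta_\theta\rho$ and $\rho\leftarrow(1-\eta_\rho)\rho+2\eta_\rho\theta$. Starting from $(1,1)$ with learning rates at most one, neither coordinate ever falls below one. Here $G(\rho)=-3\rho$, so (A3) fails.

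### 5.2 Slow Alternation

Identify $\mathbb R^2$ with $\mathbb C$, and let $F=\theta-\kappa\rho$ and $V=\rho+i\kappa\theta$ with $\kappa\ge2$. Then $G=(1+i\kappa^2)\rho$, so (A1)–(A3) hold with $\mu=\alpha=1$ and $\beta=\kappa$.

For learning rates $a,b\in(0,1/\beta]$, the matrix of (1) has determinant $\Delta=(1-a)(1-b)$. If $re^{i\phi}$ is an eigenvalue of largest modulus, its trace is

$$2-a-b-iab\kappa^2=(r+\Delta/r)\cos\phi+i(r-\Delta/r)\sin\phi .$$

The real parts give $r\ge1-\min(a,b)$. If $r\le1$, they also give $\cos\phi\ge1-ab$, and the imaginary parts then give $ab\kappa^2\le(a+b)\sqrt{2ab}$. Hence $\min(a,b)\le8\max(a,b)/\kappa^4$, and in all cases $r\ge1-8\kappa^{-5}$.

## 6 Conclusion

The randomized and deterministic gradient complexities of cross-regularization are now known up to constants in the three regimes of the table. The results concern the fixed point of (1), which need not minimize $\rho\mapsto\mathcal L_{\rm val}(\theta^*(\rho),\rho)$. The lower bounds apply to methods that use the two partial gradients in (1), and the instances for Theorems 4.4 and 4.5 are smooth only in the sense of (A1). We have not optimized constants. Intermediate values of $k$, and randomized methods for small $k$, remain open.

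## A Theoretical Analysis

### A.1 Proof of Linear Convergence (Theorem 4.1)

**Step 1 (Estimator).** Put $\delta=4^{-n}$, with $n=1$ in the randomized version, and let $E=\|\theta-\theta^*(\rho)\|$. We have $\|V_j-G(\rho)\|\le\beta4^{-j}E$. The randomized estimate is therefore unbiased by telescoping, and its error is at most $\beta\delta E(1+5\cdot2^{-K})$. In both versions, the returned model is within $\delta E$ of $\theta^*(\rho)$ and the returned gradient is within $4\beta\delta E$ of $G(\rho)$.

**Step 2 ($\theta$-update).** Define

$$s_t=\frac{\|\theta_t-\theta^*(\rho_t)\|}\kappa,\quad s'=\frac{\|\theta'-\theta^*(\rho')\|}\kappa,\quad u=\|\rho'-\rho_t\|,\quad u'=\|\rho_{t+1}-\rho'\| .$$

Step 1, the Lipschitz bounds and $\delta\le1/4$ give

$$
\begin{aligned}
s'&\le u+\tfrac14s_t,\\
u'=\eta\|g'-g\|&\le\tfrac14u+\tfrac\delta2(s_t+s')\le\tfrac38u+\tfrac5{32}s_t,\\
s_{t+1}&\le\delta s'+u'\le\tfrac58u+\tfrac7{32}s_t .
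\end{aligned}
$$

Consequently $u'^2+\frac12s_{t+1}^2\le\frac{43}{64}u^2+\frac{99}{1024}s_t^2$.

**Step 3 ($\rho$-update).** Let $\lambda=\eta\alpha=1/(8R)$ and $\xi=g'-G(\rho')$. Expanding squares and using (A3),

$$
\begin{aligned}
\|\rho_{t+1}-\rho^*\|^2&=\|\rho_t-\rho^*\|^2+u'^2-u^2-2\eta\langle g',\rho'-\rho^*\rangle\\
&\le\|\rho_t-\rho^*\|^2+u'^2-u^2-2\lambda\|\rho'-\rho^*\|^2-2\eta\langle\xi,\rho'-\rho^*\rangle .
\end{aligned}
$$

In the randomized version the last term has mean zero. In the deterministic version $\delta^2\le\lambda/4$, so that term is at most

$$\delta s'\|\rho'-\rho^*\|\le\lambda\|\rho'-\rho^*\|^2+\tfrac1{16}s'^2\le\lambda\|\rho'-\rho^*\|^2+\tfrac18u^2+\tfrac1{128}s_t^2 .$$

**Step 4 (Contraction).** For $\Psi_t=\|\rho_t-\rho^*\|^2+s_t^2/2$, both versions satisfy

$$\mathbb E\Psi_{t+1}\le\mathbb E\Big[\|\rho_t-\rho^*\|^2+\tfrac18s_t^2-\tfrac15u^2-\lambda\|\rho'-\rho^*\|^2\Big].$$

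By Cauchy–Schwarz, $\|\rho_t-\rho^*\|^2\le(5+8R)\big(u^2/5+\lambda\|\rho'-\rho^*\|^2\big)$. Since $5+8R\le11R$, we get $\mathbb E\Psi_{t+1}\le(1-\frac1{11R})\mathbb E\Psi_t$. The Lipschitz bound on $\theta^*(\cdot)$ gives $D^2/4\le\Psi\le2D^2$, which proves the rate.

To obtain fixed budgets, run until the bound on $\mathbb ED^2$ is at most $\varepsilon^2/6$, and abort if the training cost exceeds six times its mean. By Markov's inequality the failure probability is at most $1/3$. ∎

### A.2 Cutting Planes (Theorem 4.2)

It suffices to pass from a point $(\theta,\rho)$ with $D\le r$ to one with $D\le r/R$, using $O(k\log R)$ validation gradients and $O(\log R)$ epochs for each. We then repeat this $\lceil\log(1/\varepsilon)/\log R\rceil$ times.

Set $\tau=r/(11R^2)$ and $C_0=B(\rho,2r)$. At step $n$, let $p_n$ be the centroid of $C_n$. Run $\lceil\log_4(44R^3)\rceil$ epochs from $\theta$ at $p_n$ to obtain $\theta_n$, and set

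$$g_n=V(\theta_n,p_n),\qquad C_{n+1}=\{p\in C_n:\langle g_n,p-p_n\rangle\le0\}.$$

Stop after $\lceil3k\log(66R^3)\rceil$ steps, or earlier if $g_n=0$. Return the pair $(\theta_n,p_n)$ with the smallest $\|g_n\|$.

Since $\|\theta-\theta^*(p_n)\|\le4\kappa r$, we have $\|\theta_n-\theta^*(p_n)\|\le\kappa\tau/R$ and $\|g_n-G(p_n)\|\le\alpha\tau$. If $d_n=\|p_n-\rho^*\|\ge2\tau$, then

$$\langle g_n,p_n-\rho^*\rangle\ge\alpha d_n^2/2,\qquad\|g_n\|\le3R\alpha d_n,$$

so the cut retains the ball $B(\rho^*,\tau/(3R))$. A half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [22]. Comparing volumes shows that $d_n<2\tau$ at some step, and at that step $\|g_n\|\le(4R+1)\alpha\tau$.

The returned point therefore satisfies $\alpha d_n\le\|G(p_n)\|\le5R\alpha\tau$. Thus $D\le2d_n+\tau/R\le11R\tau=r/R$. ∎

### A.3 A Normal Form for Hard Instances

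Write $\theta=\frac\kappa2x$ with $x=(y,h)$ and $y\in\mathbb R^k$, and take

$$
\mathcal L_{\rm train}=\frac{\mu\kappa^2}4\Big(\tfrac12\|y\|^2-\langle y,\rho\rangle+f(h,\rho)\Big),\qquad
\mathcal L_{\rm val}=\frac\alpha2\|\rho\|^2+\alpha\langle U(x)-y,\rho\rangle .
$$

Call $f$ *admissible* if it is $1$-strongly convex and $\kappa$-smooth in $h$, and $\nabla_hf$ is $1$-Lipschitz in $\rho$. If $f$ is admissible and $U$ is $R/4$-Lipschitz, then (A1) and (A2) hold.

The trained model is $x^*(\rho)=(\rho,h^*(\rho))$, where $h^*(\rho)$ minimizes $f(\cdot,\rho)$. Condition (A3) becomes

$$\langle U(x^*(\rho)),\rho-\rho^*\rangle\ge\|\rho-\rho^*\|^2.\tag{2}$$

Moreover, $D(0,0)\le1$ whenever $\|\rho^*\|\le1/2$ and $\|h^*(\rho^*)\|\le1$.

We also use a finite-dimensional shift. For $q\in(0,1)$, let $v=(1,q,q^2,\dots)$ and let $\mathcal H=\operatorname{span}(e_1,\dots,e_n,v)$, a space of square-summable sequences. Put $\mathcal H_i=\operatorname{span}(e_1,\dots,e_i)$ for $0\le i\le n$, and $\mathcal H_{n+1}=\mathcal H$. The backward shift restricts to a contraction $Z$ of $\mathcal H$, and for $i\le n$,

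$$Zv=qv,\quad Z^\top v=\frac{v-e_1}q,\quad Z\mathcal H_i\subseteq\mathcal H_i,\quad Z^\top\mathcal H_i\subseteq\mathcal H_{i+1},\quad \operatorname{dist}(v,\mathcal H_i)=q^i\|v\|.$$

Throughout, $\ell=(\kappa-1)/4$.

### A.4 Randomized Lower Bound (Theorem 4.3)

**Step 1 (Training instance).** Let $A=R/10$, $m_0=\lfloor\sqrt{\kappa-1}\rfloor$ and $\Lambda=2I-Z-Z^\top$, so that $0\preceq\Lambda\preceq4I$. With $\rho,y,h\in\mathcal H$, define

$$f=\tfrac12\langle h,(I+\ell\Lambda)h\rangle-\langle h,\rho+ce_1\rangle,\qquad U=y+A(y-h)-\tfrac A4(I-Z^{m_0})y .$$

Then $f$ is admissible, and $U$ has Lipschitz constant at most $1+2A\le R/4$.

The forward shift $\mathsf S$ on sequences is an isometry. Hence the quadratic form

$$Q(y)=\langle y,(I-Z^{m_0})y\rangle=\tfrac12\|y-\mathsf S^{m_0}y\|^2$$

is at most $2\|y\|^2$ and at most $\frac12m_0^2\langle y,\Lambda y\rangle$. For $w=(I+\ell\Lambda)^{-1}y$, it follows that

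$$Q(y)\le2Q(y-w)+2Q(w)\le4\|y-w\|^2+4\ell\langle w,\Lambda w\rangle=4\langle y,y-w\rangle .$$

So the affine map $\rho\mapsto U(x^*(\rho))$ is $1$-strongly monotone, and (2) holds at its zero.

To locate the zero, put $\sigma=(1-q)^2/q$, so that $\Lambda v=-\sigma v+e_1/q$. By the intermediate value theorem, we can choose $q$ with $\ell\sigma<1$ and

$$\frac{A\ell\sigma}{1-\ell\sigma}+\frac A4(1-q^{m_0})=1 .$$

Take $c=\ell/(q(1-\ell\sigma))$. Then $h^*(v)=v/(1-\ell\sigma)$ and $\rho^*=v$. The same equation gives $\|h^*(v)\|\le2\|v\|$ and $q^{m_0}\ge1-4/A$. Hence $\log(1/q)\le8/(Am_0)=O(1/(\sqrt\kappa R))$.

**Step 2 (Validation instance).** Omit $h$, and take

$$U=y+A(Z-Z^\top)y-\tfrac Aqe_1,\qquad A(1/q-q)=1 .$$

Then (2) holds with $\rho^*=v$, and $\log(1/q)\le1/(2A)$.

In each instance, call the oracle being counted *active*. On blocks in $\mathcal H_i$, the active oracle returns blocks in $\mathcal H_{i+1}$ and the other oracle returns blocks in $\mathcal H_i$.

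**Step 3 (Hiding the basis).** Let $N$ be the active budget and $N'$ the other budget, and take $n=N+1$. Replace $\mathcal H$ by $\mathcal H\otimes\mathbb R^M$ and each operator by its tensor product with $I$. Replace the constant vector $e_1$ by $e_1\otimes u/(2\|v\|)$, where $u$ is a fixed unit vector. Finally, rotate each of the blocks $\rho,y,h$ by the same Haar-random orthogonal map $O$. The assumptions still hold, $D(0,0)\le1$, and $\rho^*=O(v\otimes u)/(2\|v\|)$.

Fix the method's random seed and sample $O$ during the run. Maintain a subspace $E$, initially spanned by $e_1\otimes u$, on which $O$ has been revealed. Given the past, $O$ restricts to a uniformly random isometry from $E^\perp$ onto $(OE)^\perp$.

For each block $z$ of a query or of the output, reveal $O^\top z$ and add it to $E$. Any new direction is uniform on the unit sphere of $E^\perp$. We may therefore generate it by projecting and normalizing the next vector in a list of $3(N+N'+1)$ independent standard Gaussians. Then add the blocks of the unrotated answer to $E$, and reveal $O$ on them.

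View the Gaussians as $(n+1)\times M$ matrices, and let $\mathcal R$ be the span of all their rows. By induction, after $i$ active calls,

$$E\subseteq\mathcal H_{i+1}\otimes u+\mathcal H\otimes\mathcal R .$$

The law of $\mathcal R$ is rotation invariant, and its dimension is bounded independently of $M$. For large $M$, we thus have $\operatorname{dist}(u,\mathcal R)\ge1/2$ with probability at least $0.9$. On that event, projecting onto $\mathcal H_{N+1}^\perp\otimes\mathcal R^\perp$ shows that the output satisfies $\|\hat\rho-\rho^*\|\ge q^{N+1}/4$.

Averaging over seeds, success on every instance requires $q^{N+1}\le4\varepsilon$. Steps 1 and 2 now give the two bounds. ∎

### A.5 Training Work Cannot Be Shared

From now on $\alpha\le\mu$, so $\kappa\le\sqrt R$. Set

$$m=\Big\lfloor\frac{\sqrt\kappa\log R}{400}\Big\rfloor,\qquad\zeta=\frac{R^{-47/96}}{15}.$$

For large $R$ we have $1\le m\le R^{1/3}$, and $\zeta\sqrt R$ exceeds any prescribed constant. We locate a training query by its argument $\rho$ and a validation query by its argument $x$. The distance to the empty set is infinite.

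An adversary plays against a deterministic method and answers validation queries as it wishes. It chooses finitely many radii $w_0\ge w_1\ge\cdots$ and *zones* $\Omega_j\subseteq\mathbb R^k$. Between queries, it may declare a *checkpoint* for a zone. It obeys three rules:

1. Zones may be chosen during the run, but when a training query is made, it is already determined which zones contain it.
2. No point is within $w_j$ of $\Omega_j$ for more than $R^{1/8}$ indices $j$.
3. Each zone has at most $R^{1/3}$ checkpoints and is fully determined by the first of them.

**Lemma A.1.** *The training queries can be answered consistently with one admissible $f$ that has $\|h^*(\rho)\|\le w_0$ for all $\rho$ and the following property. Suppose $B(\rho,w_j)\subseteq\Omega_j$ and that, at a checkpoint for $\Omega_j$, at most $m$ training queries so far lie within $3w_j$ of $\rho$. Then every validation query $x$ made so far satisfies $\|x-x^*(\rho)\|\ge\zeta w_j$.*

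*Proof.* **Step 1 (A chain that can be switched off).** Use $\mathcal H$ with $n=m$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\ell(1-q)^2=q$. For $\chi\ge0$ define

$$f_\chi(h)=\tfrac12\|h\|^2+\max_{\|p\|\le\chi}\Big(\langle p,(I-Z)h\rangle-\frac{\|p\|^2}{2\ell}\Big)-b\chi\langle e_1,h\rangle,\qquad b=\frac1{\sqrt\kappa(1-q)\|v\|}\le1 .$$

If $P_\chi$ denotes projection onto the ball of radius $\chi$, then

$$\nabla f_\chi(h)=h+(I-Z)^\top P_\chi\big(\ell(I-Z)h\big)-b\chi e_1 .$$

Thus $f_\chi$ is $1$-strongly convex and $\kappa$-smooth. Its gradient is $3$-Lipschitz in $\chi$, maps $\mathcal H_i$ into $\mathcal H_{i+1}$, and equals $h$ when $\chi=0$.

The minimizer is $\chi v/(\sqrt\kappa\|v\|)$. Indeed, the projection is inactive there because $\ell(1-q)\le\sqrt\kappa$, and

$$v+\ell(I-Z)^\top(I-Z)v=e_1/(1-q).$$

The minimizer is therefore at distance $\chi q^m/\sqrt\kappa$ from $\mathcal H_m$.

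**Step 2 (Opening chains).** Let $M=2R^{11/24}$ and $\gamma=1/(5\sqrt M)$. We open copies of this chain, each with its own *gate* $\chi(\rho)$, on two occasions.

- A training query $\rho_t\in\Omega_j$ arrives, and fewer than $m$ earlier training queries lie within $2w_j$ of it. Before answering, open for each such $j$ a chain with gate
$$\gamma\min\big\{(w_j-\|\rho-\rho_t\|)_+,\ \operatorname{dist}(\rho,\text{earlier training queries})\big\}.$$
- A checkpoint for $\Omega_j$ is declared. Open a chain with gate
$$\gamma\min\big\{w_j,\ \operatorname{dist}(\rho,\Omega_j^c),\ \operatorname{dist}(\rho,\text{earlier training queries})\big\}.$$

Let $f$ be the sum of these chains on mutually orthogonal subspaces, plus $\frac12\|\cdot\|^2$ on the remaining directions.

For fixed $j$, at most $m$ gates of the first kind are nonzero at any point. This is because their centers are pairwise within $2w_j$, and the last one obeyed the opening rule. Hence at most $(m+R^{1/3})R^{1/8}\le M$ gates are nonzero at any point. It follows that $\nabla_hf$ has Lipschitz constant at most $3\gamma\sqrt{2M}<1$ in $\rho$. So $f$ is admissible, and $\|h^*\|\le\gamma\sqrt M\,w_0\le w_0$.

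**Step 3 (Choosing directions late).** Each chain has an orthonormal basis adapted to $\mathcal H_1\subset\dots\subset\mathcal H_{m+1}$. At a training query, embed the next basis vector, if one remains, of every chain whose gate is nonzero there. Choose it orthogonal to all previously embedded vectors and to the $h$-blocks of all queries so far, including the current one. After the run, embed the remaining vectors in the same way. A finite $d$ depending on the budgets suffices.

By Step 1, each answer is determined when it is given. Chains opened later do not alter it, since their gates vanish at that query.

**Step 4 (Remaining uncertainty).** Let $\rho$ be as in the statement. If no training query so far is within $w_j/2$ of $\rho$, use the chain opened at the checkpoint. None of its vectors has yet been embedded.

Otherwise, let $\rho_t$ be the first such query. It lies in $\Omega_j$, and by the hypothesis it opened a chain of radius $w_j$, which we use. Only training queries within $3w_j/2$ of $\rho$ advance this chain, so at most $m$ of its vectors have been embedded.

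In either case the gate at $\rho$ is at least $\gamma w_j/2$, and the component of every past query in this chain lies in $\mathcal H_m$. Since $\log(1/q)\le3/\sqrt\kappa$, we have $q^m\ge R^{-1/96}$. Therefore

$$\|x-x^*(\rho)\|\ge\frac{q^mw_j}{10\sqrt{M\kappa}}\ge\zeta w_j .\qquad∎$$

### A.6 Cost of Determinism (Theorem 4.4)

Let $S=R/C$ for a universal constant $C$ fixed in Step 5, and put

$$T=\lfloor e^{-128}S/246^2\rfloor,\qquad r_j=\tfrac12100^{-j},\qquad w_j=r_j/\sqrt S .$$

We take $R$ large enough that $T\ge1$, $w_j\le r_{j+1}$ and $\zeta\sqrt S\ge1$. Let $J\ge1$ be the largest integer with $r_{J-1}/2>\varepsilon$. We show that a method with fewer than $mTJ$ training queries fails, which proves the theorem.

**Step 1 (Stages).** There are $J$ stages, numbered from zero. A stage ends after $mT$ training queries or when the method stops, and any remaining stages are then empty.

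Call a unit vector of $\mathbb R^k$ *fresh* if it is orthogonal to all earlier fresh vectors, to the $\rho$- and $y$-blocks of all queries so far, and to the output $\hat\rho$ if it has been produced. We take $k$ large enough that fresh vectors always exist.

Start from $c_0=0$. At the end of stage $j$, set

$$c_{j+1}=c_j+\tfrac12r_j(\hat p_j+u_j).$$

Here $u_j$ is fresh. The vector $\hat p_j$, defined in Step 3, has norm at most one and lies in the span of the other fresh vectors of this stage. Then declare a checkpoint for

$$\Omega_j=\{\rho:\|\rho-c_j\|\le11r_j,\ \|\rho-c_{j+1}\|\ge4r_{j+1}\}.$$

Put $\rho^*=c_J$. We have $\|c_i-c_j\|\le r_j$ for $i>j$, so $\|\rho^*\|\le1/2$.

Because of $u_j$, the $\rho$- and $y$-blocks of every query up to stage $j$ are at distance at least $r_j/2=50r_{j+1}$ from all later centers. This gives rule 1. The $w_j$-neighborhoods of the zones overlap at most two at a time, which gives rule 2, and rule 3 is immediate. We may therefore answer training queries by Lemma A.1.

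The output is orthogonal to $u_{J-1}$, so $\|\hat\rho-\rho^*\|\ge r_{J-1}/2>\varepsilon$. It remains to construct $U$.

**Step 2 (A nearly tangent field).** Let $\varphi$ be a Hilbert-space feature map of the Gaussian kernel:

$$\langle\varphi(z),\varphi(z')\rangle=e^{-\|z-z'\|^2/2}.$$

It has unit norm and is $1$-Lipschitz. Let $y_1,y_2,\dots$ be the distinct $y$-blocks of the validation queries in stage $j$, and put $z_t=(y_t-c_j)/w_j$. Apply Gram–Schmidt to the linearly independent vectors $\varphi(z_t)$, obtaining $b_1,b_2,\dots$. When $y_t$ arrives, choose a fresh vector $g_t$. Define

$$\Phi(z)=\sum_t\langle\varphi(z),b_t\rangle g_t .$$

Then $\Phi$ is $1$-Lipschitz, $\|\Phi\|\le1$, and $\Phi(z_t)$ is known as soon as $y_t$ arrives. Also $\langle\Phi(z_s),\Phi(z_t)\rangle=e^{-\|z_s-z_t\|^2/2}>0$. We claim that

$$\langle\Phi(z),z\rangle\le2\quad\text{for every }z.\tag{3}$$

Write $a_t=\langle\varphi(z),b_t\rangle$ and $\xi_t=\langle z,g_t\rangle$, and let $A_t=\sum_{s\le t}a_s^2$ and $E_t=\sum_{s\ge t}\xi_s^2$. Let $z'$ be $z$ with its components along $g_t,g_{t+1},\dots$ removed. These directions are orthogonal to $z_1,\dots,z_t$, so

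$$\langle\varphi(z),\varphi(z_s)\rangle=e^{-E_t/2}\langle\varphi(z'),\varphi(z_s)\rangle\qquad(s\le t).$$

Projecting onto the span of $\varphi(z_1),\dots,\varphi(z_t)$ gives $A_t\le e^{-E_t}$. Now (3) follows from Cauchy–Schwarz:

$$\Big(\sum_ta_t\xi_t\Big)^2\le\Big(\sum_t\frac{A_t-A_{t-1}}{\sqrt{A_t}}\Big)\Big(\sum_t(E_t-E_{t+1})e^{-E_t/2}\Big)\le2\cdot2 .$$

**Step 3 (Well-trained queries).** At the end of stage $j$, call $y_t$ *exposed* if more than $m$ training queries of this stage lie within $4w_j$ of it. A family of exposed points with pairwise distances above $8w_j$ has at most $T$ members. The exposed points therefore split into at most $T$ groups of diameter at most $16w_j$.

If no point is exposed, set $\hat p_j=0$. Otherwise, let $p$ be the point of least norm in the convex hull of the exposed $\Phi(z_t)$, and set $\hat p_j=p/\|p\|$. All inner products between these vectors are positive, and those within a group are at least $e^{-128}$. Hence $\|p\|^2\ge e^{-128}/T$. Positivity and the minimality of $p$ give

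$$\langle\Phi(z_t),\hat p_j\rangle\ge0\ \text{ for all }t,\qquad\langle\Phi(z_t),\hat p_j\rangle\ge\|p\|\ge246/\sqrt S\ \text{ for exposed }y_t.\tag{4}$$

**Step 4 (The field of one stage).** Let $Q_j$ be the set of validation queries of stage $j$, and define

$$U_j(x)=-\sqrt S\,r_j\,\Phi\Big(\frac{y-c_j}{w_j}\Big)+10^5S\,\delta(x)\,(y-c_{j+1}),\qquad\delta(x)=\min\Big\{1,\frac{\operatorname{dist}(x,Q_j)}{r_j}\Big\}.$$

We verify (2) for $U_j$ when $\|\rho-c_j\|\le10r_j$ and $\|\rho-c_{j+1}\|\ge5r_{j+1}$. For such $\rho$ we have $B(\rho,w_j)\subseteq\Omega_j$, and

$$\|\rho-\rho^*\|^2\le121r_j^2,\qquad\langle\rho-c_{j+1},\rho-\rho^*\rangle\ge20r_{j+1}^2=r_j^2/500 .$$

Put $z=(\rho-c_j)/w_j$ and $\delta=\delta(x^*(\rho))$. The component of $\rho^*-c_j$ in the span of the $g_t$ is $r_j\hat p_j/2$. By (3),

$$r_j^{-2}\langle U_j(x^*(\rho)),\rho-\rho^*\rangle\ge-2+\tfrac12\sqrt S\langle\Phi(z),\hat p_j\rangle+200S\delta.\tag{5}$$

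If $\delta<1$, the query in $Q_j$ nearest to $x^*(\rho)$ has a block $y_t$ with $\|z-z_t\|\le\delta\sqrt S$. By (4), $\langle\Phi(z),\hat p_j\rangle\ge-\delta\sqrt S$. This also holds when $\delta=1$, because $\|\Phi\|\le1$. There are two cases.

- If $\delta\ge1/S$, the right side of (5) exceeds $121$.
- If $\delta<1/S$, the nearest query is at distance less than $r_j/S\le\zeta w_j$ from $x^*(\rho)$. By Lemma A.1, more than $m$ training queries lie within $3w_j$ of $\rho$ at the checkpoint. By Step 1 they all belong to stage $j$, so $y_t$ is exposed. By (4), the right side of (5) is at least $-2+123=121$.

**Step 5 (Gluing).** Let $\omega_j(y)$ equal $1$ on $B(c_j,5r_j)$, equal $0$ outside $B(c_j,10r_j)$, and be linear in $\|y-c_j\|$ in between. Set

$$U=(1-\omega_0)\,2y+\sum_{j<J}(\omega_j-\omega_{j+1})U_j+\omega_J\,(y-\rho^*).$$

The weights are nonnegative and sum to one, and at most two are nonzero at any point. Each field satisfies (2) wherever its weight is nonzero. For $2y$ this follows from $\|\rho\|\ge\|\rho^*\|$. Hence $U$ satisfies (2).

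For $y\in B(c_j,10r_j)$, the field $U_j$ is $O(S)$-Lipschitz and has norm $O(Sr_j)$. Its weight is $O(1/r_j)$-Lipschitz and vanishes outside that ball. So every term, and therefore $U$, is $O(S)$-Lipschitz with a universal constant. Fix $C$ to make this at most $R/4$.

Finally, at a validation query of stage $j$, all $\omega_i$ with $i>j$ vanish, as does the second term of $U_j$. The remaining terms are known when the query is made. The adversary can thus answer every validation query with the value of the final $U$. ∎

### A.7 Lower Bound for Few Parameters (Theorem 4.5)

Let $r_j=4^{-j}/\sqrt k$ and $w_j=r_j/100$, and let $J$ be the largest integer with $r_J>\varepsilon$. Then $J=\Theta(\log(1/\varepsilon))$ and $J\le R^{1/8}$. We apply Lemma A.1 with $\Omega_j=\mathbb R^k$ for $j<J$. Suppose that $N_{\rm tr}<mkJ$.

**Step 1 (Nested boxes).** We construct boxes $\Pi_0\supset\dots\supset\Pi_{kJ}$, starting from $\Pi_0=[-r_0/2,r_0/2]^k$. While the current box is $\Pi_n$, write $j=\lfloor n/k\rfloor$, and call a point *close* if its $\ell_\infty$ distance to $\Pi_n$ is less than $r_j/10$.

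The next box is obtained by replacing side $n-jk+1$, which has length $r_j$, by its lowest or highest quarter. For any given point, one of these choices is at $\ell_\infty$ distance at least $r_j/4$ from it. To *cut away* the point, declare a checkpoint for $\Omega_j$ and make that choice. Each zone thus has $k$ checkpoints.

After answering a training query $\rho_t$, cut it away if some close point now has $m$ training queries within $3w_j$. All such close points are within $3w_j$ of $\rho_t$, so they cease to be close. By induction, every close point has fewer than $m$ such queries before each training query, and at most $m$ at each checkpoint.

The $m$ queries that trigger a cut lie within $6w_j$ of $\rho_t$. They are therefore at $\ell_\infty$ distance at least $0.19r_j$ from the new box. Queries that trigger later cuts are within $0.13r_j$ of it. The triggering sets are thus disjoint, and fewer than $kJ$ cuts occur during the run.

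Use the remaining cuts to cut away the output $\hat\rho$, and replace the last box by one of its points, $\Pi_{kJ}=\{\rho^*\}$. Then $\|\rho^*\|\le1/2$ and $\|\hat\rho-\rho^*\|\ge r_J>\varepsilon$.

**Step 2 (The validation field).** Write $\Pi_n=\prod_i[a_{ni},b_{ni}]$, and let $Q_n$ be the set of validation queries answered before $\Pi_n$ was created. With $A=R/(8\sqrt k)$, define the coordinates of $U$ by

$$U^{(i)}(x)=A\max_n\min\{(y_i-b_{ni})_+,\operatorname{dist}(x,Q_n)\}-A\max_n\min\{(a_{ni}-y_i)_+,\operatorname{dist}(x,Q_n)\}.$$

This field is $R/4$-Lipschitz, and $U^{(i)}(x)(y_i-\rho_i^*)\ge0$ for every $i$. At a validation query the terms from later boxes vanish, so the answer is known when it is needed.

**Step 3 (Stability).** Fix $\rho$, and put $\Delta=\|\rho-\rho^*\|_\infty$. Let $n$ be the first index below $kJ$ at which $\rho$ is not close, or $n=kJ$ if there is none. The sides of $\Pi_n$ have length at most $r_{\lfloor n/k\rfloor}$, and the last box is a point. In either case, some coordinate $\rho_i$ is at distance at least $\Delta/11$ from $[a_{ni},b_{ni}]$.

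If $n\ge1$, then $\rho$ was close to $\Pi_{n-1}$. For $j=\lfloor(n-1)/k\rfloor$ this gives $\Delta\le110w_j$, and Lemma A.1 gives

$$\operatorname{dist}(x^*(\rho),Q_n)\ge\zeta w_j\ge\zeta\Delta/110.\tag{6}$$

For $n=0$ the distance is infinite, since $Q_0$ is empty. Therefore

$$\langle U(x^*(\rho)),\rho-\rho^*\rangle\ge\frac{A\zeta}{1210}\Delta^2\ge k\Delta^2\ge\|\rho-\rho^*\|^2 .$$

The middle inequality holds because $k^{3/2}\le\sqrt R$ and $\zeta\sqrt R$ is large. This proves (2), and with it $N_{\rm tr}\ge mkJ$.

**Step 4 (Validation count).** Suppose instead that $N_{\rm val}<kJ$. Omit $h$, and cut away each validation query before answering it. Complete the boxes and define $U$ as above. Every point of $Q_n$ is now at $\ell_\infty$ distance at least $r_j/4$ from $\Pi_{n-1}$, where $j=\lfloor(n-1)/k\rfloor$. It is therefore at distance at least $0.15r_j$ from every point close to that box. So (6) still holds, and Step 3 applies unchanged. The method fails, which gives $N_{\rm val}\ge kJ$. ∎
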